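# OPTIMAL ESTIMATION OF PARTITION STATISTICS FROM NOISY MOLECULAR CODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A molecular codebook records which of $G$ genes are expressed in each of $N$ cell types. Fung, Carrière and Blumberg measure its discriminative power by the *partition cardinality* and *partition entropy* of $k$ random genes. They show that corrupting a fraction $\eta$ of the entries moves these statistics by $O(k\eta)$. We determine how far this guarantee can be improved when entries are flipped independently at a known rate $\eta<1/2$.

Suppose that $\log_2N\le k=O(\log N)$, that $G$ and $N$ are polynomially related, and that $\eta$ is at least a small negative power of $N$. We find the minimax error of both statistics up to constant factors. For fixed $\eta$, it has order $(\log N)^{-2}$ for the cardinality and $(\log N)^{-3}$ for the entropy. The cardinality can be estimated consistently exactly when $1-2\eta=\exp(-o(\sqrt{\log N}))$, and the entropy exactly when $1-2\eta=N^{-o(1)}$. Our estimator is not computationally efficient. The same method shows that, for all $N$ and $k$, the joint distributions of all sets of $t$ cell types determine the partition cardinality to within $O(k/t^2)$. This is sharp when $k\le t^2$ and $16t^2\le N\le2^k$.

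## 1. Introduction

Much of what is known about cell identity comes from tables of the genes that are on or off in each cell type. Such tables contain errors, so it matters which of their features survive imperfect measurement.

[Fung et al., 2024] observed that the ability of a gene family to distinguish all neuron classes of *C. elegans* can be lost by removing one gene. They proposed two more stable quantities. One samples $k$ genes, groups the cell types that agree on them, and records the number of groups or the entropy of the grouping. The normalized averages are the partition cardinality and the partition entropy. Their stability theorem [Fung et al., 2024, Theorem 6] implies that a corruption rate $\eta$ changes either statistic by $O(k\eta)$.

That guarantee gives no information once $\eta$ is much larger than $1/k$. However, it concerns one particular estimator, which evaluates the statistic on the corrupted table. When the errors are random, one can try to correct for them. Our goal is to find the accuracy of the best possible correction.

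Our contributions are as follows. We

1. show that correlations among $t$ cell types determine the partition cardinality up to $O(k/t^2)$, and construct examples with a gap of order $\min\{1,k/t^2\}$ whenever $16t^2\le N\le2^k$ (theorem 3),
2. give a denoising procedure, for a known flip rate, that serves both statistics and every $k$ (theorem 5),
3. prove a lower bound for all estimators, in a range of parameters that allows $k$ to be a small power of $G$ (theorem 7), and
4. determine the minimax errors when $\log_2N\le k=O(\log N)$, $G$ and $N$ are polynomially related, and the flip rate is not too small, and deduce that the two statistics have different noise thresholds (theorem 8 and corollary 9).

**Related work.** The closest statistical problem is noisy population recovery [Dvir et al., 2012], in which one estimates the probability of a fixed string of length $m$ from noisy samples. [Polyanskiy et al., 2017] and [De et al., 2017] showed that, at constant noise and accuracy, this takes $\exp(\Theta(m^{1/3}))$ samples. We use several ideas from these papers: the action of noise on generating functions, estimation by fitting the noisy distribution, and lower bounds from polynomials with a high-order zero at $1$. The study of polynomials that are small on an arc, which they also use, goes back to [Borwein and Erdélyi, 1997].

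The extent to which $t$-wise marginals determine the probability of a union is the subject of [Linial and Nisan, 1990] and [Kahn et al., 1996]; see also [Bogdanov et al., 2016]. Our extremal polynomial is that of [Špalek, 2008] with one extra node. Rapidly decaying variants of it were used by [Bun et al., 2018] to prove quantum lower bounds for counting distinct values. Support size and entropy have also been estimated under other observation models [Wu and Yang, 2016, Chien et al., 2020, Yu and Liu, 2026].

Population recovery and inclusion–exclusion concern a linear functional, and their difficulty grows with the length of the strings. The partition statistics are polynomials of degree $k$ in the distribution of a string of length $N$. Our main step is an exchange identity that reduces them to linear problems on the blocks of a random partition, with a total error that does not grow with $N$. For the lower bounds, we construct distributions for which every term of the identity has the same sign. We know of no earlier minimax results for these statistics.

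## 2. Correlations among few cells determine the partition statistics

In this section there is no noise. We ask how many rows of a codebook must be examined jointly to determine its statistics.

**2.1. Partition cardinality and entropy.** A *codebook* is a binary matrix $E$ with $N\ge2$ rows and $G\ge2$ columns. A list of columns partitions the rows into *blocks*, two rows lying in the same block when they agree in every listed column. Logarithms are natural unless a base is shown. The entropy of a partition $\mathcal P$ is
$$H(\mathcal P)=\sum_{B\in\mathcal P}\frac{|B|}{N}\log\frac{N}{|B|}.$$

**Definition 1** ([Fung et al., 2024]). Let $\mu$ be a probability measure on $\{0,1\}^N$, and let $\mathcal P$ be the partition generated by $k\geq1$ independent columns with law $\mu$. The *partition cardinality* and *partition entropy* are
$$\mathfrak z(\mu,k)=\frac{\mathbb E|\mathcal P|}{N},\qquad \mathfrak h(\mu,k)=\frac{\mathbb EH(\mathcal P)}{\log N}.$$
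For a codebook $E$, define $\mathfrak z(E,k)$ and $\mathfrak h(E,k)$ by taking $\mu$ to be the law $\mu_E$ of a uniformly random column of $E$.

Both statistics lie in $[0,1]$. Throughout, $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

**2.2. Stability under matching marginals.**

**Definition 2.** Two measures on $\{0,1\}^N$ are *$t$-wise indistinguishable* if they have the same marginal on every set of at most $t$ rows.

**Theorem 3.** *Let $t,k\ge1$. If $\mu$ and $\nu$ are $t$-wise indistinguishable, then*
$$|\mathfrak z(\mu,k)-\mathfrak z(\nu,k)|\le\frac{Ck}{t^2},\qquad |\mathfrak h(\mu,k)-\mathfrak h(\nu,k)|\le\frac{Ck}{t^2\log N}.$$
*Conversely, suppose $16t^2\le N\le2^k$. Then there is a $t$-wise indistinguishable pair whose partition cardinalities differ by at least $c\min\{1,k/t^2\}$, and there is one whose partition entropies differ by at least $c/t^2$.*

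Thus, when $\log_2N\le k=O(\log N)$, determining the cardinality to a small fixed accuracy takes correlations among about $\sqrt k$ cells. For the entropy, a bounded number of cells suffices.

The proof, like all the others, is in the appendix. Its idea is to change the law of one column at a time. Marginals of order $t$ nearly determine whether this column splits a block with far fewer than $t^2$ rows. Larger blocks are harder, but there are only $O(N/t^2)$ of them, and splitting one adds only $1/N$ to the statistic.

## 3. Denoising improves the stability bound by a limited amount

We now suppose that only a corrupted copy of the codebook is available.

**3.1. The noise model.** Let $\tilde E$ be obtained from $E$ by flipping each entry independently with a known probability $\eta\in(0,1/2)$.

**Definition 4.** The *minimax error* of the partition cardinality is
$$\mathcal R_{\mathfrak z}=\inf_f\ \max_{E\in\{0,1\}^{N\times G}}\mathbb E\,|f(\tilde E)-\mathfrak z(E,k)|,$$
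where $f$ ranges over all estimators. Define $\mathcal R_{\mathfrak h}$ in the same way.

Our bounds are expressed through the quantities
$$\sigma=\frac{\sqrt{\eta(1-\eta)}}{1-2\eta},\qquad L=\log G,\qquad \tau=\frac{L}{\log(1+\sigma/\sqrt L)}.$$
Here $\sigma$ is the standard deviation of the unbiased estimate of a single entry. The parameter $\tau$ plays the role that $t$ played in theorem 3. If $\eta\le1/4$, then $\tau^2$ has order $(\log G)^3/\eta$.

**3.2. A denoised codebook.** For a column $x$ and a set $T$ of rows, write $w_T(x)=\sum_{i\in T}x_i$. For a matrix $E'$, let $P_{E',T}$ be the law of $w_T$ for a uniformly random column of $E'$. Let $\tilde P_{E',T}$ be its law after that column has been passed through the noise. Choose a binary $(N\times G)$-matrix $\hat E$ that minimizes
$$\max_{1\le|T|\le\lceil G^{1/8}\rceil}d_{\rm TV}\big(P_{\tilde E,T},\tilde P_{\hat E,T}\big),$$
where $d_{\rm TV}$ is total variation distance. This choice does not depend on $k$.

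**Theorem 5.** *Suppose $\log N\le G^{1/4}$, and put $\delta=\tau^{-2}+G^{-1/60}$. For every codebook $E$ and every $k\ge1$,*
$$\mathbb E|\mathfrak z(\hat E,k)-\mathfrak z(E,k)|\le Ck\delta,\qquad \mathbb E|\mathfrak h(\hat E,k)-\mathfrak h(E,k)|\le\frac{Ck\delta}{\log N}.$$

*Remark 6.* This upper bound also covers dropout. Suppose ones are lost at a known rate $\eta_1>0$ and false ones appear at a known rate $\eta_0\le\eta_1$, with $\eta_0+\eta_1<1$. Change each observed zero to a one with probability $(\eta_1-\eta_0)/(1+\eta_1-\eta_0)$. The result is symmetric noise of rate $\eta_1/(1+\eta_1-\eta_0)<1/2$.

**3.3. A lower bound for all estimators.**

**Theorem 7.** *For every $A\ge1$ there are $c,C>0$, depending only on $A$, with the following property. If*
$$G\ge C,\qquad \max\{k,\tau^2\}\le G^{1/8},\qquad C(1+\tau^2)\le N\le\min\{2^k,G^A\},$$
*then*
$$\mathcal R_{\mathfrak z}\ge c\min\Big\{1,\frac k{\tau^2}\Big\},\qquad \mathcal R_{\mathfrak h}\ge\frac c{\log N}\min\Big\{1,\frac k{\tau^2}\Big\}.$$

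For a fixed flip rate and in this range, theorems 5 and 7 show that $\mathcal R_{\mathfrak z}$ has order $\min\{1,k/(\log G)^3\}$. So the linear dependence on $k$ persists for random errors and the best estimator. A small error requires $\exp(\Omega(k^{1/3}))$ genes.

In the hard examples, the cell types form groups of close relatives. Each gene takes a random common value on each group, apart from a few exceptional members. Noise conceals the distribution of the number of exceptions, while the partition statistics depend on it.

## 4. Partition entropy withstands more noise than partition cardinality

[Fung et al., 2024] suggest taking $k$ on the scale of $\log_2N$. They use $k=10$ for 118 neuron classes and $k=20$ for samples of 1000 tumors. On this scale we can determine both minimax errors. We write $\asymp$ for equality up to factors depending only on $A$.

**Theorem 8.** *Fix $A\ge1$, and let $N$ be sufficiently large in terms of $A$. If*
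$$N\le2^k\le N^A,\qquad N^{1/A}\le G\le N^A,\qquad N^{-1/(100A)}\le\eta<\tfrac12,$$
*then*
$$\mathcal R_{\mathfrak z}\asymp\min\Big\{1,\frac{\log N}{\tau^2}\Big\},\qquad \mathcal R_{\mathfrak h}\asymp\min\Big\{1,\frac1{\tau^2}\Big\}.$$

**Corollary 9.** *Under the hypotheses of theorem 8, as $N\to\infty$:*

(a) *if $\eta\le1/4$, then $\mathcal R_{\mathfrak z}\asymp\eta/(\log N)^2$ and $\mathcal R_{\mathfrak h}\asymp\eta/(\log N)^3$; the same holds for every fixed $\eta<1/2$, with constants that also depend on $\eta$;*

(b) *$\mathcal R_{\mathfrak z}\to0$ if and only if $\log\frac1{1-2\eta}=o(\sqrt{\log N})$;*

(c) *$\mathcal R_{\mathfrak h}\to0$ if and only if $\log\frac1{1-2\eta}=o(\log N)$.*

In this setting, for $\eta\le1/4$, the guarantee $O(k\eta)$ can therefore be improved by a factor of order $(\log N)^3$ for the cardinality and $(\log N)^4$ for the entropy, and by no more. At the other extreme, take $1-2\eta=\exp(-(\log N)^{3/4})$. The entropy can still be estimated consistently, while every estimator of the cardinality has worst-case error bounded away from zero.

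## 5. Discussion

The partition statistics were introduced to be robust to errors in a codebook. On the scale of $k$ for which they were proposed, they can withstand far more random noise than their Lipschitz constants suggest. The stability bound stops at flip rates of order $1/\log N$, whereas consistent estimation remains possible at some flip rates tending to $1/2$.

Our results also give a reason to treat the two statistics differently. Matching marginals of order $t$ leaves an uncertainty of order $t^{-2}$ for each of the $k$ columns in both cases. The entropy is divided by $\log N$, which absorbs the sum of these uncertainties when $k=O(\log N)$. The cardinality has no such normalization.

These are worst-case asymptotic results. We have not optimized the constants, and we make no numerical claim about the worm or tumor data. We also assume independent errors at a known rate. It remains open whether the upper bounds can be attained in polynomial time. Finally, our hard distributions produce zeros and ones equally often, and it would be useful to know how the minimax error changes for sparse codebooks such as the homeodomain code.

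## Appendix A. Proofs of the upper bounds

**A.1. An exchange identity.** Fix measures $\mu,\nu$ on $\{0,1\}^N$, and let $h(p)=-p\log p-(1-p)\log(1-p)$. For a nonempty set $B$ of rows, define the polynomials
$$F_B(z)=(\mathbb E_\mu-\mathbb E_\nu)z^{w_B},\qquad F_B^*(z)=(\mathbb E_\mu-\mathbb E_\nu)z^{|B|-w_B},\qquad D_B=F_B+F_B^*,$$
with the convention $0^0=1$. Also put
$$J_B=|B|\,(\mathbb E_\nu-\mathbb E_\mu)\,h(w_B/|B|).$$
For $0\le j<k$, let $\mathcal P_j$ be the partition generated by $j$ columns from $\mu$ and $k-1-j$ columns from $\nu$, all independent.

**Lemma 10.** *We have $J_B=\int_0^\infty D_B(e^{-\lambda})\lambda^{-2}\,d\lambda$, and*
$$N\big(\mathfrak z(\nu,k)-\mathfrak z(\mu,k)\big)=\sum_{j=0}^{k-1}\mathbb E\sum_{B\in\mathcal P_j}D_B(0),$$
$$N\log N\,\big(\mathfrak h(\nu,k)-\mathfrak h(\mu,k)\big)=\sum_{j=0}^{k-1}\mathbb E\sum_{B\in\mathcal P_j}J_B.$$

*Proof.* Write $m=|B|$ and $w=w_B$. Expanding the product gives
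$$D_B(s)=(\mathbb E_\nu-\mathbb E_\mu)\,(1-s^w)(1-s^{m-w}).\tag{1}$$
For $a,b\ge0$,
$$\int_0^\infty\frac{(1-e^{-a\lambda})(1-e^{-b\lambda})}{\lambda^2}\,d\lambda=(a+b)\log(a+b)-a\log a-b\log b.$$
Indeed, both sides vanish at $a=0$, and both have derivative $\log((a+b)/a)$ in $a$, by Frullani's integral. With $a=w$ and $b=m-w$, the right side is $mh(w/m)$. This proves the formula for $J_B$.

When a partition is refined by one more column, the block $B$ adds $(1-0^w)(1-0^{m-w})$ to the number of blocks and $mh(w/m)$ to $NH$. Replace the $k$ columns from $\mu$ by columns from $\nu$ one at a time, conditioning at each step on the other $k-1$. The differences telescope to the stated sums. $\square$

Block sizes sum to $N$. Hence, if $|D_B(0)|\le\varepsilon|B|$ and $|J_B|\le\varepsilon|B|$ for every $B$, then
$$|\mathfrak z(\nu,k)-\mathfrak z(\mu,k)|\le k\varepsilon,\qquad|\mathfrak h(\nu,k)-\mathfrak h(\mu,k)|\le k\varepsilon/\log N.\tag{2}$$
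The next two lemmas let us verify this condition.

**Lemma 11.** *Let $m=|B|$ and $\varepsilon>0$. If $|D_B(s)|\le\varepsilon^2(1+m^2(1-s)^2)$ for all $s\in[0,1)$, then $|D_B(0)|\le2\varepsilon m$ and $|J_B|\le4\varepsilon m$.*

*Proof.* By (1), we have $|D_B(0)|\le1$ and $|D_B(e^{-\lambda})|\le\min\{1,m^2\lambda^2\}$. Thus $|D_B(0)|\le\min\{1,2\varepsilon^2m^2\}\le2\varepsilon m$.

Since $|J_B|\le m\log2$, we may assume $\varepsilon<1$. Using $1-e^{-\lambda}\le\lambda$, we get
$$|J_B|\le\int_0^{\varepsilon/m}m^2\,d\lambda+\int_{\varepsilon/m}^{1/(\varepsilon m)}\varepsilon^2(\lambda^{-2}+m^2)\,d\lambda+\int_{1/(\varepsilon m)}^\infty\lambda^{-2}\,d\lambda\le4\varepsilon m.\qquad\square$$

**Lemma 12.** *Let $a,r>0$. Suppose a polynomial $F$ satisfies $|F|\le\Lambda$ on the unit circle and $|F(e^{i\theta})|\le\Lambda e^{-a}$ for $|\theta|\le r$. Then, for $s\in[0,1)$,*
$$|F(s)|\le\Lambda\exp\Big(-\frac a\pi\min\Big\{1,\frac r{1-s}\Big\}\Big).$$

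*Proof.* The function $\log|F/\Lambda|$ is subharmonic, so its value at $s$ is at most its Poisson integral. For $|\theta|\le1-s$, the Poisson kernel satisfies
$$\frac{1-s^2}{(1-s)^2+4s\sin^2(\theta/2)}\ge\frac1{1-s}.$$
So the arc $|\theta|\le\min\{r,1-s\}$ has harmonic measure at least $\pi^{-1}\min\{1,r/(1-s)\}$. The function is at most $-a$ on this arc and at most $0$ elsewhere on the circle. $\square$

We will apply this with $F=F_B$ or $F=F_B^*$. The absolute values of the coefficients of $F$ sum to at most $2$. So if $m=|B|$ and $p$ is the Taylor polynomial of degree $t-1$ of $\theta\mapsto F(e^{i\theta})$ at $0$, then
$$|F(e^{i\theta})|\le2,\qquad|F(e^{i\theta})-p(\theta)|\le\frac{2(m|\theta|)^t}{t!}\le2\Big(\frac{em|\theta|}t\Big)^t.\tag{3}$$

**A.2. Proof of the upper bounds in theorem 3.** Under $t$-wise indistinguishability, the first $t$ moments of $w_B$ agree, and so do those of $m-w_B$. Hence $p=0$ in (3), and $|F(e^{i\theta})|\le2e^{-t}$ for $|\theta|\le t/(e^2m)$. Lemma 12 gives
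$$|F(s)|\le2e^{-t/\pi}+2\exp\Big(-\frac{t^2}{\pi e^2m(1-s)}\Big)\le Ct^{-4}\big(1+m^2(1-s)^2\big).$$
Apply lemma 11 with $\varepsilon=Ct^{-2}$, and then (2). $\square$

**A.3. Proof of theorem 5.** We first recall how noise acts on generating functions [De et al., 2017, Section 3].

**Lemma 13.** *Given two distributions on $\{0,1\}^m$, let $F$ be the difference of the generating functions of their Hamming weights. Let $\tilde F$ be the corresponding difference after noise. There is a bijection $\zeta\mapsto z$ of the unit circle for which*
$$|\tilde F(\zeta)|=|F(z)|\,(1+\sigma^2|1-z|^2)^{-m/2}.$$

*Proof.* A string of weight $w$ has noisy weight with generating function $(\eta+(1-\eta)\zeta)^w(1-\eta+\eta\zeta)^{m-w}$. Therefore
$$\tilde F(\zeta)=(1-\eta+\eta\zeta)^mF(z),\qquad z=\frac{\eta+(1-\eta)\zeta}{1-\eta+\eta\zeta}.$$
This Möbius map is a bijection of the unit circle. On the circle, put $d=|1-\eta+\eta\zeta|^2=1-\eta(1-\eta)|1-\zeta|^2$. Then $|1-z|^2=(1-2\eta)^2|1-\zeta|^2/d$, so $1+\sigma^2|1-z|^2=1/d$. $\square$

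From now on we write $v=\sigma/\sqrt L$, so that $\tau=L/\log(1+v)$.

**Lemma 14.** *Suppose the laws of $w_B$ under the noisy versions of $\mu$ and $\nu$ are within total variation distance $G^{-1/4}$. Then $|D_B(0)|$ and $|J_B|$ are at most $C\delta|B|$, where $\delta=\tau^{-2}+G^{-1/60}$.*

*Proof.* Let $m=|B|$, let $F$ be $F_B$ or $F_B^*$, and fix $s\in[0,1)$. Put $x=m(1-s)/\tau^2$. By lemma 11, it suffices to prove
$$|F(s)|\le C(x^2+\tau^{-4}+G^{-1/30}).\tag{4}$$
Since $|F(s)|\le2$, we may assume $x\le1$ and $\tau\ge1024$.

Lemma 13 gives $|F_B(e^{i\theta})|\le2\exp(-L/4+m\sigma^2\theta^2/2)$, and $|F_B^*(e^{i\theta})|=|F_B(e^{-i\theta})|$. Hence
$$|F(e^{i\theta})|\le2e^{-L/8}\qquad\text{for }|\theta|\le r:=\frac1{2v\sqrt m}.\tag{5}$$

*Case $v\le1$.* Here $\tau\le2L/v$, so
$$\frac{Lr}{1-s}\ge\frac{\tau}{4\sqrt m\,(1-s)}\ge\frac1{4\sqrt x}.$$
Lemma 12 gives $|F(s)|\le2G^{-1/(8\pi)}+2e^{-c/\sqrt x}$, which implies (4).

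*Case $v>1$.* We first enlarge the arc in (5). Set
$$u=\max\{1,\tau/\sqrt m\},\qquad t=\Big\lfloor\frac\tau{32\sqrt u}\Big\rfloor,\qquad r'=\frac t{2e^2m}.$$
Then $1\le u\le\min\{\tau,x^{-1/2}\}$, and so $t\ge\tau/(64\sqrt u)\ge\sqrt\tau/64$. We also have $t\le L/8$ and $2er'/r\le v\sqrt u$. Moreover,
$$t\log(v\sqrt u)\le\frac\tau{32}(\log v+1)\le\frac{3\tau}{32}\log(1+v)\le\frac L8.\tag{6}$$

We claim that $|F(e^{i\theta})|\le6e^{-t}$ for $|\theta|\le r'$. If $r'\le r$, this follows from (5). Otherwise, let $p$ be the Taylor polynomial in (3). On $[-r,r]$ it is bounded by $2e^{-L/8}+2(emr/t)^t$. By the extremal property of Chebyshev polynomials, the maximum modulus of a polynomial of degree at most $t$ grows by a factor of at most $(2r'/r)^t$ from $[-r,r]$ to $[-r',r']$. For $|\theta|\le r'$, therefore,
$$|F(e^{i\theta})|\le2e^{-L/8}\Big(\frac{2r'}r\Big)^t+4\Big(\frac{2emr'}t\Big)^t\le2e^{-t}+4e^{-t},$$
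where we used (6). This proves the claim.

Finally,
$$\frac{tr'}{1-s}=\frac{t^2}{2e^2x\tau^2}\ge\frac c{ux}\ge\frac c{\sqrt x}.$$
Lemma 12 with $\Lambda=6$ gives $|F(s)|\le6e^{-c\sqrt\tau}+6e^{-c/\sqrt x}$, which implies (4). $\square$

We can now prove the theorem. By increasing $C$, we may assume that $G$ is large. Put $m_1=\lceil G^{1/8}\rceil$.

For $1\le|T|\le m_1$ and $I\subseteq\{0,\dots,|T|\}$, the quantity $P_{\tilde E,T}(I)$ is an average of $G$ independent indicators and has mean $\tilde P_{E,T}(I)$. By Hoeffding's inequality, it exceeds its mean by more than $G^{-1/4}/2$ with probability at most $e^{-\sqrt G/2}$. There are at most $N^{m_1}2^{m_1+1}\le\exp(CG^{3/8})$ pairs $(T,I)$. Outside an event of probability $e^{-\sqrt G/4}$, the true codebook therefore achieves a value at most $G^{-1/4}/2$ in the minimization defining $\hat E$. The triangle inequality then gives
$$d_{\rm TV}(\tilde P_{\hat E,T},\tilde P_{E,T})\le G^{-1/4}\qquad(1\le|T|\le m_1).$$
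Assume this holds, and take $\mu=\mu_E$ and $\nu=\mu_{\hat E}$. Lemma 14 applies to every $B$ with $|B|\le m_1$.

If $|B|>m_1$, then $|D_B(0)|\le1\le|B|/m_1$. To bound $J_B$, let $T$ be a uniformly random $m_1$-subset of $B$. For a fixed column, put $p=w_B/|B|$ and $\hat p=w_T/m_1$, so that $\mathbb E_T\hat p=p$. When $0<p<1$, bounding the binary relative entropy by the $\chi^2$-divergence gives
$$0\le h(p)-\mathbb E_Th(\hat p)=\mathbb E_T\,\mathrm{KL}(\hat p\,\|\,p)\le\frac{\operatorname{Var}\hat p}{p(1-p)}\le\frac1{m_1}.$$
The difference is zero when $p\in\{0,1\}$. Consequently
$$\frac{|J_B|}{|B|}\le\frac{\mathbb E_T|J_T|}{m_1}+\frac1{m_1}\le C\delta.$$

Thus (2) holds with $\varepsilon=C\delta$. The exceptional event contributes at most $e^{-\sqrt G/4}\le\delta/\log N$ to either expected error. $\square$

## Appendix B. Proofs of the lower bounds

**B.1. Two distributions of columns.** We start with a variant of the polynomial of [Špalek, 2008]. The extra node at $3$ keeps the first absolute moment of its coefficients bounded.

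**Lemma 15.** *There is an absolute constant $M\geq1$ such that, for every even $t\ge2$, there is a polynomial*
$$Q(z)=\sum_{w=0}^{t^2}a_wz^w=(1-z)^{t+2}\,b(z)$$
*with $a_0=1$, with $\sum_w(1+w)|a_w|\le M$, and with all coefficients of $b$ nonnegative.*

*Proof.* Let $X=\{1,4,\dots,t^2\}\cup\{2,3\}$, a set of size $t+2$. Put $a_0=1$ and
$$a_w=-\prod_{y\in X\setminus\{w\}}\frac y{y-w}\qquad(w\in X),$$
and let all other coefficients vanish. Lagrange interpolation on $X$, evaluated at $0$, shows that $\sum_wa_wp(w)=0$ whenever $\deg p\le t+1$. Hence $(1-z)^{t+2}$ divides $Q$.

The coefficients of $Q$ have at most $t+2$ sign changes. Multiplying a nonzero real polynomial by $1-z$ increases the number of sign changes by at least one; this is the standard lemma behind Descartes' rule of signs. So $b$ has no sign changes, and $b(0)=1$.

For $1\le j\le t$,
$$\prod_{1\le i\le t,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(t!)^2}{(t-j)!\,(t+j)!}\le2.$$
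Thus $|a_{j^2}|\le12/|(j^2-2)(j^2-3)|$. Also $|a_2|$ and $|a_3|$ are at most $3\prod_{i\ge2}(1-3/i^2)^{-1}<\infty$. Summing proves the bound. $\square$

The construction has four parameters: an even integer $t\ge2$, positive integers $q$ and $m$, and a real number $\rho$. We always assume
$$qt^2\le m\le N/4,\qquad N\le2^k,\qquad0<\rho\le1/M.\tag{7}$$
Divide the rows into $K=\lfloor N/m\rfloor\ge N/(2m)$ *groups* of size $m$ and some leftover rows. Generate a column as follows, making all choices independently.

- In each group, draw an integer $W$, a uniformly random subset $U$ of size $W$, and a fair bit $\xi$. Assign $1-\xi$ to the rows in $U$ and $\xi$ to the other rows of the group.
- Assign a fair bit to each leftover row.

For the measure $\mu$, take $W=qw$ with probability $\rho\max\{a_w,0\}$ for each $w\ge1$, and $W=0$ otherwise. For $\nu$, use $\rho\max\{-a_w,0\}$ instead. Since $Q(1)=0$,
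$$(\mathbb E_\mu-\mathbb E_\nu)z^W=\rho\,Q(z^q).\tag{8}$$

**Lemma 16.** *The measures $\mu$ and $\nu$ are $t$-wise indistinguishable. Their noisy versions satisfy*
$$d_{\rm TV}(\tilde\mu,\tilde\nu)\le N\Big(\frac{20q^2t^3}{\sigma^2m}\Big)^{t/2}.$$

*Proof.* Given $W$, the probability that $\mathbf 1_U$ has a prescribed pattern on at most $t$ rows is a polynomial in $W$ of degree at most $t$. Its expectation is the same under both measures, by (8) and lemma 15. The first claim follows from the independence of the groups.

For the second, put $F(z)=\rho Q(z^q)$. Taylor's theorem and $\rho M\le1$ give
$$|F(e^{i\theta})|\le\frac{(qt^2|\theta|)^t}{t!}\le(eqt|\theta|)^t.$$
For $|\theta|\le\pi$, set $y=\sigma|1-e^{i\theta}|$. Then $|\theta|\le\pi y/(2\sigma)$, and
$$\frac{y^{2t}}{(1+y^2)^m}\le\binom mt^{-1}\le\Big(\frac tm\Big)^t.$$
Since $e^2\pi^2/4<20$, lemma 13 bounds $|\tilde F|$ on the unit circle by $(20q^2t^3/(\sigma^2m))^{t/2}$.

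The two noisy laws of $\mathbf 1_U$ are exchangeable, so their total variation distance equals that of their weights. By Cauchy–Schwarz and Parseval, it is at most $\frac12\sqrt{m+1}\max_{|\zeta|=1}|\tilde F(\zeta)|$. Adding $\xi$ modulo $2$ commutes with the noise and cannot increase the distance. Summing over the $K$ groups finishes the proof. $\square$

Next we show that there is no cancellation in lemma 10 for this pair.

**Lemma 17.** *For every nonempty $B$ and every $s\in[0,1]$, we have $D_B(s)\ge0$. If $B$ lies within one group, then*
$$D_B(s)\ge\rho\Big(1-M\Big(1-\frac{(1-s)|B|}m\Big)^q\Big).\tag{9}$$

*Proof.* Put $n=t+2$, which is even. By lemma 15,
$$\rho Q(z^q)=(1-z)^n\sum_{i=0}^{m-n}\beta_iz^i\qquad\text{with all }\beta_i\ge0.$$
So (8) gives $(\mathbb E_\mu-\mathbb E_\nu)g(W)=\sum_i\beta_i\,\Delta^ng(i)$ for every $g$, where $\Delta$ is the forward difference. For $g(W)=\binom W\ell$ and $g(W)=\binom{m-W}\ell$, the value $\Delta^ng(i)$ is respectively $\binom i{\ell-n}$ and $\binom{m-i-n}{\ell-n}$, both read as zero if $\ell<n$. These are nonnegative. Hence, for every subset $T$ of a group, the events $T\subseteq U$ and $T\cap U=\emptyset$ are each at least as likely under $\mu$ as under $\nu$.

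Suppose $B$ lies in one group. Form $T$ by keeping each row of $B$ independently with probability $1-s$. Given $U$, the two events have probabilities $s^{|B\setminus U|}$ and $s^{|B\cap U|}$. Thus both of these quantities have at least as large an expectation under $\mu$ as under $\nu$.

For general $B$, let $B_1,\dots,B_K$ be its intersections with the groups, and let $\ell_0$ be its number of leftover rows. Under either measure,
$$\mathbb Es^{w_B}=\mathbb Es^{|B|-w_B}=\Big(\frac{1+s}2\Big)^{\ell_0}\prod_{i=1}^K\frac{\mathbb Es^{|B_i\cap U_i|}+\mathbb Es^{|B_i\setminus U_i|}}2,$$
where $U_i$ is the subset drawn in group $i$. Every factor is nonnegative and at least as large under $\mu$, so $D_B(s)\ge0$.

Return to a set $B$ inside one group. Let $g(w)$ be the mean of $s^{|B\cap U|}$ over subsets $U$ of size $w$. This function is nonincreasing, and $g(0)=1$. Therefore
$$D_B(s)\ge(\mathbb E_\mu-\mathbb E_\nu)s^{|B\cap U|}=\rho\sum_wa_wg(qw)\ge\rho(1-Mg(q)).$$
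Now $g(q)$ is the average product of $q$ distinct entries from a list of $|B|$ copies of $s$ and $m-|B|$ copies of $1$. By Maclaurin's inequality, it is at most the $q$-th power of the mean of the list. This gives (9). $\square$

**Lemma 18.** *Let $t,q,m$ satisfy (7).*

(a) *If $q=1$, then $\rho$ can be chosen so that both $\mathfrak z(\nu,k)-\mathfrak z(\mu,k)$ and $(\mathfrak h(\nu,k)-\mathfrak h(\mu,k))\log N$ are at least $c\min\{1,k/m\}$.*

(b) *If $m=qt^2$ and $q\ge q_0:=4\log^2(2M)$, then $\rho$ can be chosen so that*
$$(\mathfrak h(\nu,k)-\mathfrak h(\mu,k))\log N\ge c\min\Big\{\frac k{t^2},\frac{\log q}t\Big\}.$$

*Proof.* All terms in lemma 10 are nonnegative by lemma 17, so we may keep only blocks that lie within a group.

Fix $j$ and a group. Condition on that group's entries in the $k-1$ columns generating $\mathcal P_j$. They divide the group into classes of equal rows, which we call *local classes*. A local class is a block of $\mathcal P_j$ exactly when no row outside the group has its pattern.

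Each outside row has a uniformly random pattern. So another group contains the given pattern with probability at most $m2^{1-k}\le1/2$, and a leftover row has it with probability $2^{1-k}$. These events are independent. Since $1-y\ge4^{-y}$ on $[0,1/2]$, each local class is a block with conditional probability at least
$$4^{-N2^{1-k}}\ge1/16.\tag{10}$$

(a) Put $\kappa=1/(4M)$ and $\rho=\frac\kappa{2M}\min\{1,m/k\}$. The union of the $k-1$ sets $U$ in the group has expected size at most $k\rho M\le\kappa m/2$. So, with probability at least $1/2$, its complement $B$ has at least $(1-\kappa)m$ rows. This complement is a local class.

For such a $B$, inequality (9) gives $D_B(s)\ge\rho/2$ for $0\le s\le\kappa$. Hence
$$D_B(0)\ge\frac\rho2,\qquad J_B\ge\frac{\rho}{2\log(1/\kappa)}.$$
By (10), each group contributes at least $c\rho$ in expectation for each $j$. After division by $N$, both sums in lemma 10 are at least $ckK\rho/N\ge c\min\{1,k/m\}$.

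(b) Put $\rho=\frac1M\min\{1,t\log q/(8k)\}$. Let $B$ be the local class of a uniformly random row of the group. Given the columns, the mean of $\log(m/|B|)$ is the entropy of that row's pattern. By subadditivity, it is at most the sum of $h(W/m)$ over the $k-1$ columns. For $1\le w\le t^2$,
$$h(w/t^2)\le\frac w{t^2}\log(et^2)\le\frac{2w}t.$$
It follows that
$$\mathbb E\log\frac m{|B|}\le\frac{2k\rho M}t\le\frac{\log q}4.$$
By Markov's inequality, in expectation at least half of the rows of the group lie in local classes of size at least $m/\sqrt q=\sqrt q\,t^2$.

For such a class $B$, put $\lambda_0=2t^2\log(2M)/|B|$. Since $q\ge q_0$, we have $\lambda_0\le1$, and so $1-e^{-\lambda}\ge\lambda_0/2$ for $\lambda\ge\lambda_0$. For these $\lambda$, inequality (9) gives
$$D_B(e^{-\lambda})\ge\rho\big(1-Me^{-\lambda_0|B|/(2t^2)}\big)=\rho/2.$$
Thus $J_B\ge\rho/(2\lambda_0)\ge c\rho|B|/t^2$. By (10), each group contributes at least $c\rho m/t^2$ in expectation for each $j$. Lemma 10 now gives the lower bound $ck\rho/t^2$, as required. $\square$

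**B.2. Proof of the converse in theorem 3.** Let $t'$ be the even member of $\{t,t+1\}$, so that $t'\le2t$. We use the construction with $t'$ in place of $t$. All resulting pairs are $t$-wise indistinguishable by lemma 16.

Taking $q=1$ and $m=t'^2$ in lemma 18(a) proves the assertion for the cardinality. Since $k\ge\log N$, it also proves the assertion for the entropy whenever $\log N\le C_1t^2$, for any fixed $C_1$.

Choose the absolute constant $C_1$ so large that $\log N>C_1t^2$ implies
$$q:=\lfloor N/(16t^2)\rfloor\ge\max\{\sqrt N,q_0\}.$$
In that case, lemma 18(b) with $m=qt'^2$ gives an entropy gap of at least $c/t^2$. $\square$

**B.3. Proof of theorem 7.** From here on, constants may depend on $A$. We pass from measures to codebooks by Le Cam's two-point method.

**Lemma 19.** *Suppose that (7) holds, that $N\le G^A$ and $k\le\sqrt G$, and that*
$$\frac t2\log\frac{\sigma^2m}{20q^2t^3}\ge(A+2)L.\tag{11}$$
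*Then $\mathcal R_{\mathfrak z}\ge\frac14|\mathfrak z(\nu,k)-\mathfrak z(\mu,k)|-2k/\sqrt G$, and likewise for $\mathfrak h$.*

*Proof.* Draw all $G$ columns of $E$ independently from $\mu$, or all from $\nu$. By lemma 16 and (11), the two laws of $\tilde E$ are within total variation distance $GN\cdot G^{-A-2}\le1/2$. Every estimator $f$ therefore satisfies
$$\mathbb E_\mu|f(\tilde E)-\mathfrak z(\mu,k)|+\mathbb E_\nu|f(\tilde E)-\mathfrak z(\nu,k)|\ge\tfrac12|\mathfrak z(\nu,k)-\mathfrak z(\mu,k)|.$$

A list of $k$ random column indices has a repetition with probability at most $k^2/G$. Hence $|\mathbb E_\mu\mathfrak z(E,k)-\mathfrak z(\mu,k)|\le k^2/G$. Changing one column changes $\mathfrak z(E,k)$ by at most $k/G$, so the Efron–Stein inequality bounds its variance by $k^2/G$. Thus
$$\mathbb E_\mu|\mathfrak z(E,k)-\mathfrak z(\mu,k)|\le2k/\sqrt G,$$
and the same holds for $\nu$. The triangle inequality completes the proof, since a worst-case error is at least an average error. The argument for $\mathfrak h$ is identical. $\square$

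To prove the theorem, we take $q=1$ and find $t,m$ satisfying (11) with $t^2\le m\le C(1+\tau^2)$.

*Case $v\le1$.* Let $t$ be the least even integer with $t\ge2(A+2)L$, and put $m=\lceil60t^3/\sigma^2\rceil$. Then (11) holds because $\log3>1$. Since $\sigma^2\le L\le t$, we have $m\ge t^2$. Since $\tau\ge L/v$, we have $m\le CL^2/v^2\le C\tau^2$.

*Case $v>1$.* Let $t$ be the least even integer with $t\ge(A+2)\tau$. As $\tau\le L/\log2$, we have $t\le C_2L$ for an integer $C_2$ depending only on $A$. Put $m=80C_2t^2\le C(1+\tau^2)$. Then
$$\frac{\sigma^2m}{20t^3}=\frac{4C_2Lv^2}t\ge4v^2\ge(1+v)^2.$$
The left side of (11) is therefore at least $t\log(1+v)\ge(A+2)L$.

In both cases, the hypothesis on $N$ gives (7) once the constant in the theorem is large enough. By lemma 18(a), the gap in $\mathfrak z$ is at least $c\min\{1,k/\tau^2\}\ge cG^{-1/8}$. The gap in $\mathfrak h$ is at least the same quantity divided by $\log N\le AL$. For large $G$, the term $2k/\sqrt G\le2G^{-3/8}$ is negligible compared with both. Lemma 19 finishes the proof. $\square$

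**B.4. Proof of theorem 8.** The hypotheses give $k\asymp L\asymp\log N$. Since $\sigma^2\ge\eta$ and $\log(1+v)\ge\frac12\min\{1,v\}$,
$$\tau^2\le4L^3/\eta\le4L^3\min\{N,G\}^{1/100}.$$
For large $N$, it follows that $\tau^2\le G^{1/60}$ and that the hypotheses of theorems 5 and 7 hold. Theorem 5, together with the trivial bound $1$, gives both upper bounds. Theorem 7 gives the lower bound for $\mathcal R_{\mathfrak z}$. It also gives the lower bound for $\mathcal R_{\mathfrak h}$ when $\tau^2\ge L$.

Suppose now that $\tau^2<L$. Then $\log(1+v)>\sqrt L$, so $v>1$. Let $t$ be the least even integer with $t\ge4(A+2)\max\{1,\tau\}$, and put
$$q=\lfloor e^{L/t}\rfloor,\qquad m=qt^2.$$
We have $t\le C\sqrt L$. For large $N$, therefore, $q\ge q_0$, $\log q\ge L/(2t)$ and $L\geq80t$. Also $m\le G^{1/(4A)}t^2\le N^{1/4}t^2\le N/4$, so (7) holds.

Since $q\le e^{L/\tau}=1+v$,
$$\frac{\sigma^2m}{20q^2t^3}=\frac{v^2L}{20qt}\ge\frac{(1+v)^2}q\ge1+v.$$
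The left side of (11) is thus at least $tL/(2\tau)\ge(A+2)L$. By lemma 18(b), the gap in $\mathfrak h$ is at least
$$\frac c{\log N}\cdot\frac{\min\{k,L\}}{t^2}\ge c\min\{1,\tau^{-2}\}.$$
This is at least $c/L$, so the term $2k/\sqrt G$ in lemma 19 is again negligible. $\square$

**B.5. Proof of corollary 9.** If $\eta$ is bounded away from $1/2$, then $\sigma^2$ has order $\eta$ and $v\to0$. Hence $\tau^{-2}$ has order $\eta/L^3$, which proves (a).

In general, $1+4\sigma^2=(1-2\eta)^{-2}$, so
$$\frac L\tau=\log(1+v)=\log\frac1{1-2\eta}+O(\log L).$$
By theorem 8, $\mathcal R_{\mathfrak z}\to0$ exactly when $L/\tau=o(\sqrt L)$, and $\mathcal R_{\mathfrak h}\to0$ exactly when $L/\tau=o(L)$. These are the conditions in (b) and (c). $\square$
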